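# How Many Kernel Shapes Does a Filtered Kernel Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Summary**

A multivariate filtered kernel estimator places normal kernels on the data and lets their covariance matrices vary. We determine how its accuracy depends on the number $m$ of kernel shapes, where scalar multiples of one matrix count as one shape. For mixtures of $k$ log-concave densities in a fixed dimension $d\ge2$, with $m\ge k$ and $k\le n/\log^3 n$, the smallest worst case expected $L_1$ error has the exact order

$$\left(\frac kn\right)^{2/(d+4)}+\left(\frac{k^2}{nm}\right)^{1/d}.$$

The first term is the minimax rate over all estimators. Thus one shape per component, with freely varying scalar bandwidths, attains that rate if and only if $d\le4$. For $d\ge5$ the number of shapes needed is of order $k(n/k)^{(d-4)/(d+4)}$. The lower bound allows the filters, bandwidths and shapes to depend on the data in any way. For a single log-concave density, an explicit rule based on counts in a vanishing fraction of the sample attains the bound, apart from a logarithm in the second term when $d=4$.

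Keywords: Filtered Kernel Estimator, Bandwidth Matrices, Log-Concave Mixtures, Minimax Rates.

## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be an i.i.d. sample from a density $\alpha$ on $\mathbb R^d$, and let $\varphi_H$ be the $N(0,H)$ density. A filtered kernel estimator (FKE) has the form

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_j\rho_j(x_i)\,\varphi_{H_j}(x-x_i),\tag{1}$$

where the finitely many filters $\rho_j$ are nonnegative and sum to one. Marchette, Priebe, Rogers and Solka 1996 proposed taking the filters to be the posterior probabilities of a fitted mixture, and $H_j$ to be a multiple of the covariance of the $j$th component. Their thesis was that a few kernels, each suited to its own region, capture the benefit of local smoothing. They expected much from elliptical kernels in several dimensions, but left that case for later work.

We ask how few kernels will do. Say that (1) has *$m$ shapes* if every $H_j$ is a scalar multiple of one of $m$ positive definite matrices. The scalar bandwidths are unrestricted. The variable kernel estimators of Breiman, Meisel and Purcell 1977 and Abramson 1982 have one shape, while an estimator with a separate matrix at each observation has $n$.

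We measure performance on the class $\mathcal F_k$ of mixtures of at most $k$ log-concave densities. The components may overlap, have jumps and kinks, and differ arbitrarily in scale and orientation. Let

$$R(n,m,k)=\inf_{\hat\alpha}\ \sup_{\alpha\in\mathcal F_k}\mathbb E\|\hat\alpha-\alpha\|_1,\tag{2}$$

where the infimum is over all data-driven FKEs with $m$ shapes. Theorem 3 below shows that for fixed $d\ge2$, $m\ge k$ and $k\le n/\log^3n$,

$$R(n,m,k)\asymp (k/n)^{2/(d+4)}+(k^2/nm)^{1/d}.\tag{3}$$

So the choice of one shape per component is sound through dimension four. From dimension five on, no bounded number of shapes is enough, even for one component. The second term comes from curved boundaries, and Theorem 2 shows that it cannot be avoided even with knowledge of both the sample and $\alpha$. Theorem 1 gives an explicit estimator for $k=1$, which shapes its kernels by the largest ellipsoids on which a small pilot sample looks roughly uniform.

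Locally shaped kernels have been studied by Terrell and Scott 1992, Sain 2002, Vincent and Bengio 2003 and Klebanov 2018. Giné and Sang 2010 obtain optimal rates for variable bandwidths on regions where the density is smooth and bounded away from zero. Devroye and Lugosi 2000 show that variable bandwidths cannot in general be tuned to match an oracle. We know of no earlier result on the number of shapes required.

Log-concave estimation has mostly been approached by maximum likelihood or minimum distance; see Cule, Samworth and Stewart 2010, Kim and Samworth 2016, and Diakonikolas, Kane and Stewart 2017. Kur, Dagan and Rakhlin 2019 identified $n^{-2/(d+4)}$ as the $L_1$ minimax rate, up to logarithms. We know of no earlier kernel estimator shown to attain it over the whole class.

Several tools are borrowed. Our local regions are analogues of those of Macbeath 1952, whose slow variation is due to Ewald, Larman and Rogers 1970. For uniform densities, (8) below is the wet part bound of Bárány and Larman 1988. The packing and partition of unity follow Abdelkader and Mount 2018 and Hörmander 1983, Section 1.4. The flat kernels have the parabolic scaling used by Candès and Donoho 2004. Locating a component by a few sample points is the idea of Ashtiani et al. 2018.

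## 2. ASYMPTOTICS

Throughout, $d\ge2$, and $c,C$ are positive constants depending only on $d$. We write $B$ for the unit ball and $|A|$ for volume. Ellipsoids denoted by $E$ or $P$ are centered at the origin, and the matrix of $\Sigma^{1/2}B$ is $\Sigma$. By John's theorem, a symmetric convex body $M$ contains an ellipsoid $E^*$ with $M\subset\sqrt d\,E^*$.

Call a log-concave density $f$ *round* if its mean, covariance and inverse covariance are bounded by a constant depending only on $d$. Then $f(x)\le Ce^{-c|x|}$, and $f\ge c$ on a ball of radius $c$ about the mean (Lovász and Vempala 2007; Kim and Samworth 2016).

Let $f=e^{-V}$ be log-concave and upper semicontinuous. For $x$ interior to its support, define the symmetric convex body

$$M(x)=\{v:\ V(x\pm v)\le V(x)+1\}.$$

Convexity gives

$$|V(x+v)-V(x)|\le t\qquad\text{for }v\in tM(x),\ 0\le t\le1.\tag{4}$$

If $y-x\in M(x)/4$ and $v\in M(x)/2$, then $V(y\pm v)\le V(x)+3/4\le V(y)+1$. So $M(x)/2\subset M(y)$. Exchanging the roles of $x$ and $y$, we get

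$$y-x\in M(x)/8\quad\Longrightarrow\quad M(x)/2\subset M(y)\subset2M(x).\tag{5}$$

Next we fix the shapes. A *plate* $P(u,\lambda)$ is the ellipsoid with semiaxis $1$ in the direction $u$ and semiaxes $\lambda$ orthogonal to it. For $\lambda=2,4,8,\dots$, let $u$ run through a $1/\lambda$-net of the sphere with at most $C\lambda^{d-1}$ points. The dictionary $\mathcal D_m$ consists of $B$ and these plates with $\lambda\le\Lambda$. Here $\Lambda\ge1$ is the largest power of two that leaves at most $m$ members, so $\Lambda^{d-1}\ge cm$.

Let $p(x)$ be the largest volume of a multiple of a member of $\mathcal D_m$ contained in $M(x)$. For real $n>0$ put

$$I_\gamma(n)=\int f\,\min\{1,(nfp)^{-\gamma}\},\qquad r(n,m)=n^{-2/(d+4)}+(nm)^{-1/d}.\tag{6}$$

**Lemma 1:** If $f$ is round and $X$ has density $f$, then for all $v>0$,

$$\Pr\{f(X)p(X)\le v\}\le C\{v^{2/(d+1)}+(v/m)^{1/d}\},\tag{7}$$

$$\Pr\{f(X)|M(X)|\le v\}\le Cv^{2/(d+1)}.\tag{8}$$

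For $d\ne4$ we have $I_{2/(d+4)}(n)\le Cr(n,m)$. For $d=4$ we have $I_{4/15}(n)\le Cr(n,m)$ and, if $n\ge3$,

$$I_{1/4}(n)\le C\{n^{-1/4}+(nm)^{-1/4}\log n\}.$$

pf: First let $K$ be a convex body that contains a ball of radius $c_0=c_0(d)$ and lies in a ball of radius $R\ge1$. Let $p_K(x)$ be the largest volume of a multiple $P$ of a member of $\mathcal D_m$ with $x+P\subset K$.

Let $K_s$ be the set of points of $K$ at distance at least $s$ from its boundary. For $x\in\partial K_s$, let $b(x)$ be the radius of the largest ball in $K_s$ that contains $x$. We use the following result of Schütt and Werner 1990, Lemma 4. If a convex body contains a unit ball, then the boundary points lying in some inscribed ball of radius $b\le1$ make up at least a fraction $(1-b)^{d-1}$ of its surface. Hence, for $s\le c_0/2$,

$$\operatorname{area}\{x\in\partial K_s:\ b(x)\le b\}\le CR^{d-1}\min(1,b).\tag{9}$$

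Let $x\in\partial K_s$ and $b=b(x)\ge s$. Then $K$ contains a ball of radius $b+s$ centered at $x-bu$, for some unit vector $u$. This ball contains $x+v$ whenever $|u\cdot v|\le s/2$ and $|v|\le\sqrt{bs}$.

Take the largest power of two $\lambda\le\min(\Lambda,\sqrt{b/s})$ and a net direction $u'$ within $1/\lambda$ of $u$. Every $v\in(s/4)P(u',\lambda)$ satisfies both conditions; when $\lambda=1$ the plate is $B$. Therefore

$$p_K(x)\ge cs^d\min(\Lambda,\sqrt{b/s})^{d-1}.$$

This also holds for $b<s$, because $x+sB\subset K$. So $p_K(x)\le v$ implies

$$s\le C(v/m)^{1/d}\qquad\text{or}\qquad b(x)\le C\,(v^{2/(d+1)}/s)^{(d+1)/(d-1)}.$$

Integrating (9) over $s$ by the coarea formula gives

$$|\{x\in K:\ p_K(x)\le v\}|\le CR^d\{v^{2/(d+1)}+(v/m)^{1/d}\}.\tag{10}$$

Points deeper than $c_0/2$ have $p_K\ge c$, so they matter only when $v\ge c$. In that case (10) is trivial.

Now apply (10) to the level sets $K=\{V\le t\}$ for integers $t\ge t_0$. Here $t_0\ge1$ is a constant large enough that they contain a ball of radius $c_0$, and we may take $R=Ct$. Divide the support into the band $V\le t_0$ and the bands $t-1<V\le t$, $t>t_0$. On band $t$ we have $f\asymp e^{-t}$ and, by convexity, $p\ge cp_K$. The left side of (7) is thus at most

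$$C\sum_{t\ge t_0}e^{-t}t^d\{(e^tv)^{2/(d+1)}+(e^tv/m)^{1/d}\}.$$

This proves (7). Since $p\le|M|$, letting $m\to\infty$ gives (8).

Finally, $I_\gamma(n)=\int_0^1\Pr\{f(X)p(X)\le y^{-1/\gamma}/n\}\,dy$. For $N\ge1$,

$$\int_0^1\min\{1,(y^{-1/\gamma}/N)^a\}\,dy$$

is of order at most $N^{-\min(a,\gamma)}$ when $a\ne\gamma$, and $N^{-a}\log(eN)$ when $a=\gamma$. Apply this with $(a,N)=(2/(d+1),n)$ and $(1/d,nm)$. For $n<1$ the asserted bounds are trivial. ∎

We now construct filters. Suppose that each point $x$ of a set $\mathcal X$ carries an ellipsoid $E_x$ with

$$aM(x)\subset E_x\subset2M(x),\tag{11}$$

where $a=a(d)\le1$. Put $\beta=a/2000$. Let $z_1,\dots,z_J$ be a maximal family in $\mathcal X$ for which the sets $z_j+\beta E_j$ are disjoint, where $E_j=E_{z_j}$. The family will be finite in both of our applications.

Fix a smooth radial function with values in $[0,1]$ that equals $1$ on $B/64$ and $0$ outside $B/32$. Let $\psi_j$ be its image under an affine map taking $B$ to $z_j+E_j$. Define

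$$\rho_j=\psi_j\prod_{l<j}(1-\psi_l),\qquad\rho_0=\prod_{l\le J}(1-\psi_l).\tag{12}$$

These filters sum to one. Let $P_j$ be a multiple of a member of $\mathcal D_m$ that has the largest volume among those contained in $E_j$. Write $\Sigma_j$ for its matrix, and put $w_j=f(z_j)|E_j|$.

**Lemma 2:**

(a) $\rho_0(x)=0$ whenever $x+\beta M(x)$ meets $\mathcal X$.

(b) For $j\ge1$, $\int\rho_jf\le Cw_j$ and $\|\varphi_{h^2\Sigma_j}*(\rho_jf)-\rho_jf\|_1\le Ch^2w_j$.

(c) For $0<\gamma\le1$, $\sum_jw_j\min\{1,(nf(z_j)|P_j|)^{-\gamma}\}\le CI_\gamma(n)$.

pf: (a) Let $y\in\mathcal X$ lie in $x+\beta M(x)$. By maximality, $y+\beta E_y$ meets some $z_j+\beta E_j$. By (5), $M(x)\subset2M(y)\subset8M(z_j)$. Hence $x-z_j\in18\beta M(z_j)\subset E_j/64$, and $\psi_j(x)=1$.

(b) If the supports of $\psi_l$ and $\psi_j$ meet, then (5) and (11) give $cE_j\subset E_l\subset CE_j$. The sets $z_l+\beta E_l$ are disjoint, so there are at most $C$ such $l$. In coordinates where $z_j+E_j=B$, the first two derivatives of $\rho_j$ are therefore bounded by $C$.

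In the same coordinates, (4) gives $|V-V(z_j)|\le1/8$ on $B/16$. A convex function with this property has gradient bounded by $C$ on $B/24$, and its Hessian is a measure of mass at most $C$ there. Since

$$D^2f=f\,(\nabla V\nabla V^T-D^2V),$$

both $\rho_jf$ and its Hessian have mass at most $Cw_j$. Also $\Sigma_j\preceq I$ in these coordinates. Taylor's formula and the symmetry of the kernel give the bias bound.

(c) On $z_j+\beta E_j$ we have $f\asymp f(z_j)$ and $p\le C|P_j|$. Sum over these disjoint sets. ∎

The next lemma bounds the error from one filter. The density $f$ is allowed to be just one component of $\alpha$. Part (b) will remove a logarithm in dimension four.

**Lemma 3:** Suppose $\alpha\ge\pi f$. Fix $j\ge1$, put $g=\pi\rho_jf$ and $w=\pi w_j$, and let $\nu\asymp n\pi f(z_j)|P_j|$.

(a) With the filter $g/\alpha$ and the matrix $\nu^{-2/(d+4)}\Sigma_j$, the corresponding term $\hat g$ of (1) satisfies

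$$\mathbb E\|\hat g-g\|_1\le Cw\min\{1,\nu^{-2/(d+4)}\}.$$

(b) Let $d=4$, and select each $x_i$ independently with probability $g(x_i)/\alpha(x_i)$. The weight $1/n$ of each selected point can be divided between two multiples of $\Sigma_j$, in a way that depends on $g$ and the data, so that the resulting $\hat g$ satisfies

$$\mathbb E\|\hat g-g\|_1\le Cw\min\{1,\nu^{-4/15}\}.$$

pf: Both errors are at most $2\int g\le Cw$, so assume $\nu\ge1$. For $h\le2$,

$$\int(\varphi_{h^2\Sigma_j}*g)^{1/2}\le C(w|E_j|)^{1/2}.\tag{13}$$

To see this, transform $z_j+E_j$ to $B$ and apply Cauchy–Schwarz with the weight $(1+|x|)^{d+1}$.

Let $\mu$ put mass $g(x_i)/(n\alpha(x_i))$ at each $x_i$ in case (a), and mass $1/n$ at each selected point in case (b). In both cases $\mu$ has mean $g$, and the variance of $\varphi_H*\mu$ is at most $n^{-1}\varphi_H^2*g$. Since $\varphi_H^2=C(\det H)^{-1/2}\varphi_{H/2}$, (13) gives

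$$\mathbb E\|\varphi_{h^2\Sigma_j}*(\mu-g)\|_1\le Cw(\nu h^d)^{-1/2}.\tag{14}$$

Adding the bias $Cwh^2$ and taking $h=\nu^{-1/(d+4)}$ proves (a).

For (b), use coordinates in which $P_j=B$, so that $|E_j|\asymp nw/\nu$. Write $G_h=\varphi_{h^2I}$, and take

$$h=\nu^{-2/15},\qquad b=\nu^{-7/60},\qquad\delta=\nu^{-1/30}.$$

Divide space into cubes $q$ of side $\delta h$. On $q$ let

$$t=t_q=\min\{1,(1-\delta)g(q)/\mu(q)\},$$

where $g(q)=\int_qg$, and $t_q=1$ if $\mu(q)=0$. Define $\hat g=G_h*(t\mu)+G_b*((1-t)\mu)$. With $\xi=t\mu-(1-\delta)g$,

$$\hat g-g=G_b*(\mu-g)+\{(1-\delta)G_h*g+\delta G_b*g-g\}+(G_h-G_b)*\xi.$$

The first two terms contribute at most $Cw\{(\nu b^4)^{-1/2}+h^2+\delta b^2\}$. Since $b\ge h$, the third has norm at most $2\|G_h*\xi\|_1$. On a cube with $g(q)>0$,

$$\xi=t_q\Big\{\mu-\frac{\mu(q)}{g(q)}\,g\Big\}-\{(1-\delta)g(q)-\mu(q)\}_+\frac g{g(q)}.\tag{15}$$

Use $(y-y_0)_+\le y^2/(4y_0)$ and $\operatorname{Var}\mu(q)\le g(q)/n$. The last term of (15) then has expected mass at most $1/(4n\delta)$. There are at most $C|E_j|(\delta h)^{-4}$ such cubes, so these terms total at most $Cw/(\nu\delta^5h^4)$.

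Condition on which points are selected and which cubes they occupy. This fixes every $t_q$. The first terms of (15), summed over $q$ and convolved with $G_h$, then form a sum of independent centered variables. For $y,y'$ in one cube,

$$|G_h(x-y)-G_h(x-y')|\le C\delta\,G_{2h}(x-y).$$

The second moment of the sum is therefore at most $C\delta^2(nh^4)^{-1}G_{2h}*g$. By (13) its expected norm is at most $Cw\delta(\nu h^4)^{-1/2}$.

Each of the five bounds obtained is at most $Cw\nu^{-4/15}$. ∎

We can now describe the explicit estimator. Take the first $n_0=\lceil n^{(d+2)/(d+4)}\rceil$ observations as a pilot sample, and let $N(A)$ count the pilot points in $A$.

1. Change coordinates so that the pilot sample covariance is the identity. Use $\mathcal D_m$ in these coordinates.
2. Call an ellipsoid $E$ *flat at $x$* if
$$N(y+E)\ge\max\{\log^2n,\ N(x+E)/4\}\qquad\text{for all }y\in x+3E.$$
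Consider ellipsoids with rational matrices. Let $\mathcal X$ be the set of pilot points that have a flat one. For $x\in\mathcal X$, let $E_x$ be a flat one whose volume is at least half the supremum.
3. Form the filters (12) and the plates $P_j$, using the constant $a=a(d)$ found in the proof below.
4. In (1), take $H_0=I$ and
$$H_j=\nu_j^{-2/(d+4)}\Sigma_j,\qquad\nu_j=\frac n{n_0}\,N(z_j+E_j)\,\frac{|P_j|}{|E_j|}.$$

If the pilot covariance is singular, use any standard kernel estimator. The result is an FKE with at most $m$ shapes.

**Theorem 1:** For every log-concave $\alpha$, $n\ge3$ and $m\ge1$, this estimator satisfies

$$\mathbb E\|\hat\alpha-\alpha\|_1\le C\{n^{-2/(d+4)}+(nm)^{-1/d}\}$$

when $d\ne4$. When $d=4$ the same holds with the second term multiplied by $\log n$.

pf: The error never exceeds $2$, so we may assume that $n$ is large. Write $f=\alpha$.

Standardized log-concave densities have bounded fourth moments. By Chebyshev's inequality, $f$ is round in the coordinates of step 1, after a translation, with probability at least $1-C/n_0$. Ellipsoids form a VC class. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), with probability at least $1-1/n$ every ellipsoid $A$, of any center, satisfies

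$$|N(A)-n_0\alpha(A)|\le n_0\alpha(A)/20+C\log n.$$

Condition on a pilot sample with both properties. If either $N(A)$ or $n_0\alpha(A)$ is at least $\log^2n$, their ratio lies in $[0.9,1.1]$.

We first verify (11). Let $E$ be flat at $x$, and let $\bar f$ be the average of $f$ on $x+E$. Every $y+E$ with $y\in x+3E$ contains a point where $f\ge\bar f/5$. Comparing support functions shows that the closed convex set $\{f\ge\bar f/5\}$ contains $x+2E$.

For $v\in E$ we then have $f(x+v)^2\ge f(x)f(x+2v)\ge f(x)\bar f/5$. Taking square roots and averaging over $v$ gives $f(x)\le5\bar f$. Thus $\bar f\asymp f(x)$, and $V\le V(x)+\log25$ on $x+2E$. Since $\log25<4$, convexity gives $E\subset2M(x)$.

Let $E^*$ be the John ellipsoid of $M(x)$. If $n_0f(x)|M(x)|\ge C_1\log^2n$, for a large constant $C_1$, then (4) shows that every ellipsoid between $E^*/9$ and $E^*/8$ is flat. Otherwise, any flat $E$ satisfies

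$$n_0f(x)|E|\ge c\log^2n\ge c\,n_0f(x)|M(x)|/C_1.$$

In either case $|E_x|\ge c|M(x)|$. Together with $E_x\subset2\sqrt d\,E^*$, this bounds the semiaxes of $E_x$ from below relative to $E^*$. Hence (11) holds for some $a=a(d)$. We also have $\nu_j\asymp nf(z_j)|P_j|$.

Next suppose $n_0f(x)|M(x)|\ge\log^3n$. Then $x+\beta E^*$ contains a pilot point. By (4), (5) and the preceding paragraph, that point is in $\mathcal X$. So $\rho_0(x)=0$ by Lemma 2(a), and (8) gives

$$\int\rho_0f\le C(\log^3n/n_0)^{2/(d+1)}\le Cn^{-2/(d+4)}.$$

The kernels on the pilot points contribute at most $2n_0/n\le Cn^{-2/(d+4)}$ to the error. The remaining observations, at least $n/2$ in number, are independent of the filters. Lemma 3(a) with $\pi=1$ and Lemma 2(c) bound their contribution by $CI_{2/(d+4)}(n)+2\int\rho_0f$. Apply Lemma 1. ∎

We turn to the lower bound. It concerns all estimates of the form (1) at once, so it applies however they are chosen.

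**Theorem 2:** Let $1\le k\le n$ and $k\le m\le k(n/k)^{(d-1)/(d+1)}$. There is an $\alpha\in\mathcal F_k$ such that, with probability at least $0.7$, every FKE with $m$ shapes satisfies

$$\|\hat\alpha-\alpha\|_1\ge c\,(k^2/nm)^{1/d}.$$

For $k=1$, $\alpha$ is uniform on a ball. If instead $m\le k/2$, the same statement holds with the lower bound $c$.

pf: Put $s=\theta(k^2/nm)^{1/d}$ in the first case and $s=\theta$ in the second. The constant $\theta$ will be chosen small, after the constants $L,A,Z$ below.

Let $\alpha$ be uniform on the union $\Omega$ of the ellipsoids

$$B_l=y_l+A_lB,\qquad A_l=\operatorname{diag}(T^l,T^{-l},1,\dots,1),\qquad l=0,\dots,k-1,$$

where $T$ is large. Place the centers so far apart on a line that any normal distribution centered in one ellipsoid gives mass at most $\eta=s/1000$ to the others. This is possible because a univariate normal density is at most $1/D$ at distance $D$ from its mean.

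For a kernel centered in $B_l$, use the volume preserving coordinates in which $B_l=B$. Let $S_l$ be the shell $1-s<|x|\le1$ and let $S=\bigcup S_l$, so $\alpha(S)\ge s$. Let $e$ be the total mass that the weighted kernels put outside their own ellipsoids. Then

$$e\le\hat\alpha(\Omega^c)+\eta\le\|\hat\alpha-\alpha\|_1+\eta.\tag{16}$$

We show that the estimate cannot fill $S$ unless $e$ is large. Let $D_i=1-|x_i|$, whose density is at most $d$, and let $W$ be a $\chi^2_d$ variable.

*Deep points.* Suppose $D_i\ge Ls$, where $L\ge2$, and let $G$ be any normal density centered at $x_i\in B_l$. Dilation about $x_i$ by the factor $1+2s/D_i$ maps $S_l$ outside $B_l$. At points whose squared Mahalanobis distance is at most $D_i/s$, it lowers $G$ by a factor of at most $\exp(3)<21$. Its Jacobian is at least one. Hence

$$G(S_l)\le21\,G(B_l^c)+\Pr\{W>D_i/s\}.$$

Choose $L$ so that $d\int_L^\infty\Pr\{W>y\}\,dy\le1/100$. The last terms, summed over deep points with weight $1/n$, then have expectation at most $s/100$.

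*Crowded points.* Call the other points shallow, and take $\theta$ small enough that $Ls\le1/2$. Their expected fraction is at most $dLs$. Divide the sphere into $Q\asymp s^{-(d-1)/2}$ patches of comparable area and diameter at most $\sqrt s$. Assign each shallow point to the patch of $u_i=x_i/|x_i|$.

Call a shallow point crowded if its patch contains more than $A\{1+ns/(kQ)\}$ shallow points of the same ellipsoid. Given that a point is shallow, Markov's inequality shows that it is crowded with probability at most $CL/A$. Choose $A$ so that the expected fraction of crowded points is at most $s/100$.

*Wide kernels.* Suppose a kernel at a shallow point has a matrix $H$ with

$$u_i^THu_i+s\|H\|>8L^2s^2.\tag{17}$$

Then $u_i^THu_i>4L^2s^2$ or $\|H\|>4Ls$. For $\xi\sim N(0,H)$, on the event $u_i\cdot\xi\ge0$ we have

$$|x_i+\xi|^2\ge1-2Ls+u_i\cdot\xi+|\xi|^2.$$

In either case, symmetry shows that $x_i+\xi\notin B$ with probability at least $\Pr\{N(0,1)>1\}>1/7$. So $G(S_l)\le7\,G(B_l^c)$.

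*Narrow kernels.* There remain the kernels at uncrowded shallow points for which (17) fails. A shape $\Sigma$ becomes $\Sigma^{(l)}=A_l^{-1}\Sigma A_l^{-1}$ in the coordinates of $B_l$. Put

$$\omega_l(u)=\frac{(\det\Sigma^{(l)})^{1/2}}{(u^T\Sigma^{(l)}u+s\|\Sigma^{(l)}\|)^{d/2}}.$$

Choose $Z$ with $dL\Pr\{W>Z^2\}\le1/100$. The narrow kernels of shape $\Sigma$ at $x_i$ have nested ellipsoids of Mahalanobis radius $Z$. All of these lie in one ellipsoid of volume $Cs^d\omega_l(u_i)$. Intersect that ellipsoid with $B_l$, and let $U$ be the union of the resulting sets over all uncrowded shallow points and all $m$ shapes.

The function $\omega_l$ has three properties.

- It varies by at most a constant factor on a patch, since $(u^T\Sigma^{(l)}u)^{1/2}$ varies there by at most $(s\|\Sigma^{(l)}\|)^{1/2}$.
- Its average $\bar\omega_l$ over the sphere is at most one. Indeed, computing the volume of $\{x^T\Sigma x\le1\}$ in polar coordinates shows that $(\det\Sigma)^{1/2}(u^T\Sigma u)^{-d/2}$ has average exactly one.
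- For all but one value of $l$, $\omega_l\le s^{-d/2}/T$. Indeed, the ratio of the first two diagonal entries of $\Sigma^{(l)}$ lies in $(T^{-2},T^2)$ for at most one $l$. For the others the condition number is at least $T^2$.

For large $T$, every shape therefore has $\sum_l\bar\omega_l\le2$. Summing over patches and shapes gives $|U|\le Cms^d(Q+ns/k)$. In the first case of the theorem, the restriction on $m$ yields

$$\alpha(U)\le Cs\Big\{\frac mk\,s^{(d-1)/2}+\frac{mn}{k^2}\,s^d\Big\}\le Cs\,\theta^{(d-1)/2}\le\frac s8.$$

In the second case, at least $k/2$ of the ellipsoids are exceptional for none of the shapes. Their shells have probability at least $s/2$. The set $U$ meets them in volume at most $Cnms^{d/2}/T$, which we may make as small as we please. In both cases $\alpha(S\setminus U)\ge3s/8$.

*Conclusion.* Adding the contributions of all the kernels,

$$\hat\alpha(S\setminus U)\le\eta+21e+Y.$$

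Here $Y$ is the sum of the tail terms of the deep points, the fraction of crowded points, and $\Pr\{W>Z^2\}$ times the fraction of shallow points. It depends only on the sample, and $\mathbb EY\le3s/100$. So $Y\le s/10$ with probability at least $0.7$. On this event, (16) gives for every FKE with $m$ shapes

$$22\,\|\hat\alpha-\alpha\|_1\ge3s/8-22\eta-s/10>s/4.\qquad∎$$

**Theorem 3:** Let $d\ge2$, $n\ge3$ and $1\le k\le n/\log^3n$. If $m\ge k$, then

$$R(n,m,k)\asymp(k/n)^{2/(d+4)}+(k^2/nm)^{1/d},$$

with constants depending only on $d$. If $m\le k/2$, then $R(n,m,k)\ge c$. The minimax risk over $\mathcal F_k$ among all estimators is of order $(k/n)^{2/(d+4)}$.

pf: Put $\epsilon=(k/n)^{2/(d+4)}$ and $\epsilon'=(k^2/nm)^{1/d}$.

*Lower bounds.* Let $h=(k/n)^{1/(d+4)}$, and take at least $ch^{-d}$ disjoint balls $y_j+hB$ in $B$. Fix a nonzero smooth function $\psi$ supported in $B$ with integral zero. For signs $\tau_j$, consider the densities on $B$ given by

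$$c_1(2-|x|^2)+c_2h^2\sum_j\tau_j\psi((x-y_j)/h).$$

For small $c_2$ they are positive and concave, hence log-concave. Mix $k$ disjoint translates with equal weights, each with its own signs. Changing one sign changes the mixture by order $h^{d+2}/k$ in $L_1$, and by at most $1/(4n)$ in squared Hellinger distance. There are at least $ckh^{-d}$ signs. Assouad's lemma (Tsybakov 2009, Section 2.7) gives the lower bound $ch^2=c\epsilon$ for all estimators.

Theorem 2 gives the lower bound $c\epsilon'$ in its range of $m$. For larger $m$ we have $\epsilon'\le(k/n)^{2/(d+1)}\le\epsilon$. Theorem 2 also covers $m\le k/2$.

*An ideal estimate.* Let $\alpha=\sum_l\pi_lf_l$ and $m\ge k$. Treat each $f_l$ in coordinates that standardize it, with the dictionary $\mathcal D_{\lfloor m/k\rfloor}$. Take $\mathcal X=\{f_l|M|\ge1/n\}$, and let $E_x$ be the John ellipsoid of $M(x)$. Each set $z_j+\beta E_j$ has $f_l$-probability at least $c/n$, so the packing is finite.

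Let $\rho_{lj}$ be the filters (12). By Lemma 2(a) and (8), $\int\rho_{l0}f_l\le Cn^{-2/(d+1)}$. The functions

$$\frac{\pi_lf_l(x)}{\alpha(x)}\,\rho_{lj}(x)\tag{18}$$

sum to one over $l$ and $j$. For $d\ne4$, use them as filters with the matrices of Lemma 3(a). For $d=4$, use them as the probabilities of a random label for each observation, and apply Lemma 3(b). The terms with $j=0$ use any kernel from their dictionary.

This gives an estimate of the form (1) with at most $m$ shapes. By Lemmas 1 to 3 and concavity, its expected error is at most

$$C\sum_l\pi_l\,r(n\pi_l,\lfloor m/k\rfloor)\le C(\epsilon+\epsilon').$$

Let $\Delta$ be the infimum of $\|\hat\alpha-\alpha\|_1$ over all estimates (1) with $m$ shapes on the given sample. We have shown that $\mathbb E\Delta\le C(\epsilon+\epsilon')$.

*A preliminary estimate.* We construct $\tilde\alpha$ with $\mathbb E\|\tilde\alpha-\alpha\|_1\le C\epsilon$.

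The round log-concave densities have an $L_1$ net of radius $C\epsilon$ and logarithmic size at most $C\epsilon^{-d/2}$. To see this, write $f(x)=\int e^{-t}1\{V(x)\le t\}\,dt$. The slice $j\le t\le j+1$ of the epigraph of $V$ is empty for $j<-C$. Otherwise it is a convex subset of a ball of radius $R_j=C(1+|j|)$ in $\mathbb R^{d+1}$. By Bronshtein 1976, such sets have a net of radius $\eta$, in volume of symmetric difference, with logarithmic size at most $C(R_j^{d+1}/\eta)^{d/2}$. Take $\eta=\epsilon e^{j/2}$ and sum over $j$. Doubling the radius, we may take the net to consist of densities.

In coordinates that standardize $f_l$, fix $d+1$ small balls around the vertices of a small regular simplex, all inside the region where $f_l\ge c$. Any $d+1$ points, one from each ball, determine an affine map to the standard simplex under which $f_l$ is round. The first half of the sample contains such points with probability at least $1-Ce^{-cn\pi_l}$. The components for which it does not have expected total weight at most $Ck/n$.

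Now form all mixtures of $k$ members of the net, with weights that are multiples of $1/n$. Each member is positioned by an ordered, affinely independent $(d+1)$-tuple from the first half of the sample. The best of these candidates has expected distance at most $C\epsilon$ from $\alpha$. The logarithm of their number is at most

$$Ck(\log n+\epsilon^{-d/2})\le Ck\epsilon^{-d/2},$$

because $\epsilon^{-d/2}\ge(n/k)^{1/3}\ge\log n$.

Among $N$ candidates, the minimum distance estimate has expected error at most three times the best plus $C(\log N/n)^{1/2}$ (Devroye and Lugosi 2001, Chapter 6). Apply it to the second half of the sample. Since $(k\epsilon^{-d/2}/n)^{1/2}=\epsilon$, this gives $\tilde\alpha$. It also proves the last assertion of the theorem.

*The data-driven FKE.* Among the estimates (1) with $m$ shapes, choose one whose distance from $\tilde\alpha$ is within $1/n$ of the infimum. Rational weights, shapes and bandwidths form a countable dense family, so the choice can be made measurably. Then

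$$\|\hat\alpha-\alpha\|_1\le2\|\tilde\alpha-\alpha\|_1+\Delta+1/n.$$

Taking expectations completes the proof. ∎

## 3. EXAMPLES

**Example 1:** One log-concave component.

Table 1 gives the consequences of Theorem 3 for $k=1$. All entries are exact orders.

Table 1:

| $d$ | Minimax rate | Best rate with boundedly many shapes | Shapes needed for the minimax rate |
|---|---|---|---|
| 2 | $n^{-1/3}$ | $n^{-1/3}$ | $1$ |
| 3 | $n^{-2/7}$ | $n^{-2/7}$ | $1$ |
| 4 | $n^{-1/4}$ | $n^{-1/4}$ | $1$ |
| 5 | $n^{-2/9}$ | $n^{-1/5}$ | $n^{1/9}$ |
| 6 | $n^{-1/5}$ | $n^{-1/6}$ | $n^{1/5}$ |
| 8 | $n^{-1/6}$ | $n^{-1/8}$ | $n^{1/3}$ |
| 12 | $n^{-1/8}$ | $n^{-1/12}$ | $n^{1/2}$ |

**Example 2:** The uniform density on a ball.

At depth $s$, the region $M(x)$ is comparable to a plate of thickness $s$ and width $\sqrt s$. With one shape, the largest multiple that fits in it has volume of order $s^d$. Our bound for the layer at depth about $s$ is then

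$$s\min\{1,(ns^d)^{-2/(d+4)}\}.$$

For $d<4$ the interior dominates. For $d>4$ the layer at depth $n^{-1/d}$ dominates. For $d=4$ all layers between these contribute equally, which explains the logarithm in Theorem 1.

With unrestricted shapes, $s^d$ is replaced by $s^{(d+1)/2}$, and the interior dominates in every dimension.

**Example 3:** Smooth densities.

Convolve the density in Theorem 2 with a sufficiently narrow normal density. This changes both the density and the law of the sample by an arbitrarily small amount in total variation, and the result is still in $\mathcal F_k$. So the second term of (3) remains necessary in the worst case over positive, infinitely differentiable members of $\mathcal F_k$.

## 4. DISCUSSION

The posterior probabilities proposed by Marchette et al. 1996 appear as the first factor of the ideal filter (18). They separate the components at no cost in rate. The second factor divides each component according to its own geometry. For $d\le4$, only the scalar bandwidth needs to respond to this division, and the component covariance can serve as the shape throughout. For $d\ge5$ the kernels must also turn to follow a curved boundary. Averaged over directions, each shape can do only a bounded amount of this work, which is why the second term of (3) depends on the product $nm$.

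Theorem 1 also supports their view that a crude pilot is adequate. Its filters come from $n^{(d+2)/(d+4)}$ observations, too few for any estimator to reach the final rate, and need to describe the local geometry only to within constant factors.

The results have limits. They concern normal kernels centered at the observations, $L_1$ error and fixed dimension. The constants have not been optimized, and we report no simulations. The explicit rule is proved only for one log-concave component. The estimator in Theorem 3 takes $k$ as given, uses a preliminary estimate that is already rate optimal, and is not computationally practical. A local rule of the same accuracy for overlapping components remains to be found.
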